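# Design and Verify on Random 3-SAT: The $n^{7/5}$ Threshold for Bounded-Depth Verification over Sum-of-Squares Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige, Kim and Ofek showed that random 3-SAT formulas with about $n^{7/5}$ clauses have short certificates of unsatisfiability. Sum-of-squares relaxations of fixed degree need about $n^{3/2}$ clauses. The certificate is an instance of the verification scheme of Dey and Pokutta: it amounts to one round of designed cuts on a semidefinite relaxation. We prove that deeper verification does not lower the exponent. With $n^{7/5-\varepsilon}$ clauses, the sum-of-squares relaxation of any fixed degree remains nonempty, with high probability, after any fixed number of rounds of Gomory-Chvátal cuts, split cuts, or their verification closures nested to any fixed depth. The number of cuts and their coefficients are unrestricted. The cuts are linear in the variables of the standard 0/1 formulation, and the semidefinite lifting is applied to the formula, not to the cuts. The main ingredient is a construction of sum-of-squares solutions with exactly prescribed marginals that are not pairwise independent.

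## 1 Introduction

A cutting-plane that is first guessed and then checked is a nondeterministic certificate. Dey and Pokutta [9] turned this idea into a closure operation and asked how much it gains over computing cuts. Random 3-SAT is a natural test, because the best known certificates for it beat the best known algorithms. We begin with the closure, in a form that allows one verification to call another.

**Definition 1.** For an operator $\mathrm M$ on compact convex sets, the *verification closure* [9] is
$$\partial \mathrm M(K):=\{x \mid cx\le d \text{ for all integral } (c,d) \text{ with } \mathrm M(K\cap\{cx\ge d+1\})=\emptyset\}.$$
Let $\mathbb V_0$ be the identity and $\mathbb V_k:=\partial\mathbb V_{k-1}$. □

Thus $\mathbb V_1$ is the Gomory-Chvátal closure GC. The operator $\mathbb V_2=\partial\mathrm{GC}$ refines the split closure SC, and hence the lift-and-project closure $\mathrm N_0$. Moreover $\partial$ preserves refinement. (These are Propositions 6 and 8 of [9], whose proofs apply to compact convex sets.) So $\mathbb V_{k+2}$ refines $\partial^k\mathrm M$ for $\mathrm M\in\{\mathrm{GC},\mathrm{SC},\mathrm N_0\}$.

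In the random formula $F$ on $x_1,\dots,x_n\in\{\pm1\}$, each triple $C$ carries a clause independently with probability $p$. The clause forbids a uniformly random pattern $\varphi_C\in\{\pm1\}^C$. A pattern is *even* or *odd* according to its number of true literals, that is, of places where it differs from $\varphi_C$. Write $x^S=\prod_{i\in S}x_i$. Let $\chi_C=\pm x^C$ be $1$ on odd patterns, and let $y_{C,\alpha}$ be the indicator of $x_C=\alpha$.

**Definition 2.** The *standard formulation* has 0/1 variables $X_i$ and $z_{C,\alpha}$ for $\alpha\ne\varphi_C$. Its relaxation $P_F$ is given by
$$z\ge0,\qquad \sum_\alpha z_{C,\alpha}=1,\qquad \sum_{\alpha:\,\alpha_i=1}z_{C,\alpha}=X_i\quad(i\in C).$$
For $\ell\ge3$, the *sum-of-squares relaxation* $S_\ell(F)\subseteq P_F$ consists of the points $X_i=\tilde{\mathbb E}(1+x_i)/2$, $z_{C,\alpha}=\tilde{\mathbb E}y_{C,\alpha}$. Here $\tilde{\mathbb E}$ is a linear functional on the polynomials of degree at most $2\ell$ on $\{\pm1\}^n$. It satisfies $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}q^2\ge0$ for $\deg q\le\ell$, and $\tilde{\mathbb E}[y_{C,\varphi_C}q]=0$ for $\deg q\le2\ell-3$. □

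We write "whp" for "with probability tending to 1". The certificate of Feige, Kim and Ofek [10] reads as follows in this language, where $\mathrm N_+$ is the semidefinite operator of [17].

**Example 1.** Let $p=n^{-8/5+\varepsilon}$ with $0<\varepsilon\le1/100$, so that there are $\Theta(n^{7/5+\varepsilon})$ clauses. We show that whp $\mathrm{GC}(S_3(F))=\emptyset$ and $\partial\mathrm N_+(P_F)=\emptyset$.

Let $e_C$ be the sum of $z_{C,\alpha}$ over even $\alpha$. On satisfying patterns with literal values $l_i=\pm1$, we have $e_C=\frac12(\sum l_i-\sum_{i<j}l_il_j)$. Hence $\sum_Ce_C$ is a quadratic form in $(1,x)$ with random signs. By the matrix Bernstein inequality its matrix has norm at most $n^{1/5+\varepsilon/2+o(1)}$. Therefore $\sum_Ce_C\le n^{6/5+\varepsilon/2+o(1)}$ on both $S_3(F)$ and $\mathrm N_+(P_F)$.

An *even cover* is a nonempty set of clauses containing each variable an even number of times. For $r=\lceil n^{1/5-\varepsilon}\rceil$ and a suitable constant $c$, any $cn(n/r)^{1/2}\log n$ triples contain an even cover of size at most $r\log_2n$ [15, Theorem 3.1]. So we can extract $n^{6/5+2\varepsilon-o(1)}$ disjoint even covers.

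Count the true literals in a cover $D$ modulo 2. With probability $1/2$ over the signs, independently for different covers, we get $\sum_{C\in D}e_C=1+2f$ on $P_F$ for an affine function $f$ with integer coefficients. Then $\sum_{C\in D}e_C\ge1$ is a GC cut. Together these cuts contradict the bound above. Finally, $\partial\mathrm N_+\subseteq\mathrm{GC}\circ\mathrm N_+$ by [9, Proposition 5]. □

The example uses one round of cuts, and only the modulus 2. Our main result shows that arbitrary coefficients, further rounds and nested verification do not improve its exponent.

**Theorem 1.** *Fix $\varepsilon>0$ and integers $\ell\ge3$ and $k,r\ge1$. If $p\le n^{-8/5-\varepsilon}$, then whp*
$$(\mathbb V_k)^r(S_\ell(F))\ne\emptyset .$$
*In particular, whp $(\partial^k\mathrm M)^r(S_\ell(F))\neq\emptyset$ for $\mathrm M\in\{\mathrm{GC},\mathrm{SC},\mathrm N_0\}$.*

Earlier lower bounds treat the two ingredients of Example 1 separately. Sum-of-squares of fixed degree fails up to $n^{3/2-\varepsilon}$ clauses [12, 19, 16]. However, the solutions constructed there have all $e_C=0$, and a single cut removes them. Rank bounds for cutting-planes and for Lovász-Schrijver operators appear in [6, 5, 1, 11, 7]. The certificate of [10] has been formalized in $\mathrm{TC}^0$-Frege [18] and extended to smoothed formulas [13].

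**Outline and contribution.** In Section 2, we collect properties of sparse random formulas.

In Section 3, we show that $S_\ell(F)$ contains explicit points in which almost every $e_C$ is of order $n^{-1/5}$. This remains true when an adversary fixes boundedly many variables and sets $O(n^{1/5})$ of the $e_C$ to zero. The idea that orthogonalization is local comes from the pairwise independent setting [3, 16], and truncating an expansion in the input comes from pseudo-calibration [4]. Our points are not pairwise independent, and we use locality separately for each coefficient of a formal Gram-Schmidt process.

In Section 4, we show that these points protect one another against verified cuts, in the spirit of [6, 5]. This proves Theorem 1.

## 2 General properties of sparse random formulas

Deleting clauses corresponds to a coordinate projection $\pi$, and $\pi(\mathbb V_k(K))\subseteq\mathbb V_k(\pi(K))$ by induction on $k$. We may therefore assume that $p=n^{-8/5-\varepsilon}$ and $\varepsilon\le1/100$. Put
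$$L=n^{1/5},\qquad \eta=1/L,\qquad \kappa=n^{3/2}p=n^{-1/10-\varepsilon},\qquad \Delta=\sqrt n\,\kappa=n^{2/5-\varepsilon}.$$

A *subformula* $Y$ is a set $V(Y)$ of variables with a set $E(Y)$ of clauses on them. We regard sets of clauses and sets of variables as subformulas. The function
$$d(Y)=2|V(Y)|-3|E(Y)|$$
is modular under union and intersection. We call $Y$ *small* if it has at most $n^{1/5+\varepsilon/4}$ clauses, and *bounded* if its size is bounded independently of $n$.

A set $D$ of clauses is *short* if $|D|\le\frac12n^{1/5+\varepsilon/4}$. Its boundary $\operatorname{bd}D$ is the set of variables occurring in it an odd number of times. Let $\operatorname{legs}(D,Y)$ count the occurrences in $D$ of variables of $Y$. If $D\cap E(Y)=\emptyset$, counting occurrences gives
$$d(Y\cup D)-d(Y)\le|\operatorname{bd}D\setminus V(Y)|-\operatorname{legs}(D,Y).\tag{1}$$
For $A\subseteq W$ let
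$$\operatorname{wt}(W/A)=n^{|V(W)\setminus V(A)|}p^{|E(W)\setminus E(A)|}=n^{(d(W)-d(A))/2}\kappa^{|E(W)\setminus E(A)|}.$$

**Lemma 1.** *Whp the following hold.*

1. *Every small $Y$ has $d(Y)\ge2\varepsilon|E(Y)|$.*
2. *There are $o(L)$ short sets $D$ with $|\operatorname{bd}D|=1$.*
3. *For every bounded subformula $A$ and bounded abstract extension $W$ of it, the number of copies of $W$ over $A$ is at most $n^{o(1)}\max_{A\subseteq A'\subseteq W}\operatorname{wt}(W/A')$.*

*Proof.* The expected number of sets of $e$ clauses on at most $(3/2+\varepsilon)e$ variables is at most $(O(1)\,n^{-1/10}e^{1/2-\varepsilon})^e$. Summing over $e\le n^{1/5+\varepsilon/4}$ gives part 1.

A set as in part 2 has $d(D)\le1$ and $3\le|D|\le1/(2\varepsilon)$. The expected number of these is $O(\sqrt n\kappa^3)=O(Ln^{-3\varepsilon})$.

Part 3 is a standard extension count (cf. [20]). Compute the $q$-th moment for $q=\lceil\log^2n\rceil$, adding one copy at a time. If $A'$ is the overlap of a new copy with $A$ and the earlier copies, this copy contributes a factor $q^{O(1)}\operatorname{wt}(W/A')$. Now apply Markov's inequality and a union bound over $A$. □

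We assume these properties from now on. Call $Y$ *closed* if $d(Y')>d(Y)$ for all small $Y'\supsetneq Y$. For $\gamma>0$, call it *$\gamma$-closed* if $d(Y')-d(Y)\ge\gamma|E(Y')\setminus E(Y)|$ for all such $Y'$. This implies closed, and $\emptyset$ is $2\varepsilon$-closed. A *unit extension* of $Y$ is a small $Y'\supseteq Y$ with $d(Y')=d(Y)+1$.

**Lemma 2.** *Let $Y$ be closed and of size $O(L)$.*

1. *Every nonempty short $D$ disjoint from $E(Y)$ has $|\operatorname{bd}D\setminus V(Y)|>\operatorname{legs}(D,Y)$. Hence every assignment to $V(Y)$ extends with arbitrarily prescribed parities on a short set of clauses outside $Y$.*
2. *If $Y$ is $\gamma$-closed and $A\supseteq Y$ has $s=O(L)$ additional variables and clauses, then $A$ lies in a $\gamma/2$-closed subformula exceeding $Y$ by $O(s/\gamma)$ variables and clauses.*
3. *If $Y$ is bounded, it has at most $Ln^{-3\varepsilon+o(1)}$ unit extensions with two or more new clauses.*

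*Proof.* Part 1 follows from (1) and linear algebra over $\mathbb F_2$.

For part 2, let $Y'$ minimize $d-\frac\gamma2|E|$ among small subformulas containing $A$. Comparing with $A$ gives $\frac\gamma2|E(Y')\setminus E(Y)|\le2s$.

In part 3, the extension $W$ is bounded by Lemma 1.1, and has at least three new clauses by parity. So $\operatorname{wt}(W/Y)\le\sqrt n\kappa^3=Ln^{-3\varepsilon}$. For $Y\subsetneq A'\subseteq W$ we have $d(A')\ge d(W)$, so $\operatorname{wt}(W/A')\le1$. Apply Lemma 1.3. □

Call a clause *special* if it lies in a short set $D$ with $|\operatorname{bd}D|\le2$. Such a set is bounded.

**Lemma 3.** *Let $U$ be bounded and closed, and let $D_0$ be a set of $O(L)$ clauses. Every assignment to $V(U)$ extends to some $x^*\in\{\pm1\}^n$ that is odd on every clause outside $U$ that is special or in $D_0$.*

*Proof.* Take an $\varepsilon$-closed $Y$ of size $O(L)$ containing $U$, $D_0$ and all short sets with boundary of size one. Extend the assignment so that all clauses of $Y$ outside $U$ are odd. Join two special clauses outside $Y$ if they share a variable outside $Y$. By Lemma 2.1, it suffices to show that the resulting components are bounded.

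Start from $X=Y$ and successively add short sets $D$ with $|\operatorname{bd}D|=2$. Each one after the first must share a variable outside $Y$ with the current $X$. The first raises $d$ by at most 2.

Suppose that a later one raises $d$. Put $D'=D\setminus E(X)$ and $D''=D\cap E(X)$. By (1) there are two cases.

- If $\operatorname{legs}(D',X)=0$, then $D'$ and $D''$ are nonempty and have no common variable. Each has boundary of size one, so $D'\subseteq E(Y)$, a contradiction.
- Otherwise $D'$ has one leg $v$ on $X$, and $\operatorname{bd}D$ lies outside $X$. Then $\operatorname{bd}D''=\{v\}$, so $D''\subseteq E(Y)$. Thus $D$ meets $X$ only inside $Y$, again a contradiction.

Hence $d(X)\le d(Y)+2$ throughout, and $X$ has at most $2/\varepsilon$ new clauses. □

## 3 Points of the sum-of-squares relaxation with prescribed marginals

Fix a bounded closed $U$ and an assignment $\sigma$ to $V(U)$. A *derivation* of $S$ is a short set $D$ of clauses outside $U$ with $\operatorname{bd}D\setminus V(U)=S$. A variable $i$ is *frozen* if $\{i\}$ has a derivation. Non-frozen variables $i,j$ outside $U$ are in the same *class* if $i=j$ or $\{i,j\}$ has a derivation.

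Call a clause *exceptional* if it is one of at least two new clauses in a unit extension of $U$. There are $o(L)$ such clauses. A clause outside $U$ is *active* if it is neither special nor exceptional. It then has at most one variable in $U$, and if it has one we call it a *star clause*.

By (1), a nonempty derivation of at most two variables either has no leg on $U$, or derives two variables and forms a unit extension. So it contains an active clause only if it consists of a single star clause. Taking symmetric differences of derivations with $\{C\}$ gives the following facts about an active clause $C$.

- No variable of $C$ is frozen.
- If $C$ is a star clause, its two variables outside $U$ form a class. Otherwise its variables lie in three different classes.

Also, $C$ shares at most one variable with any other clause, since it is not special.

A *pair* is a couple $(C,\alpha)$ with $\alpha$ even. It is *allowed* if $\alpha\ne\varphi_C$. A distribution on $\{\pm1\}^C$ is determined by the means of its variables and the probabilities of its pairs. Given intensities $t_{C,\alpha}$ for all pairs on active clauses, we prescribe the following *targets*.

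- On $U$ the variables equal $\sigma$. Inactive clauses outside $U$ are odd, and frozen variables take the values that this forces.
- An active non-star clause has $\mathbb Ey_{C,\alpha}=t_{C,\alpha}$.
- A star clause at $i\in V(U)$ has
$$\mathbb Ey_{C,\alpha}=(1+\sigma_i\alpha_i)t_{C,\alpha},\qquad \mathbb Ex_l=2\sigma_i\sum_\alpha t_{C,\alpha}\alpha_i\alpha_l\quad(l\in C\setminus\{i\}).\tag{2}$$
- All other variables have mean zero.

The targets (2) arise by conditioning on $x_i=\sigma_i$ in the density
$$1+\chi_C+2\sum_\alpha t_{C,\alpha}\Big(\sum_{\{j,l\}\subset C}\alpha_j\alpha_lx_jx_l-\chi_C\Big).\tag{3}$$
This density has unbiased variables and gives each even $\alpha$ probability $t_{C,\alpha}$. Call $t$ *isotropic* at $C$ if its four values there equal some $u$. Then (3) equals $1+(1-8u)\chi_C$, and the means $\mathbb Ex_l$ in (2) vanish.

**Definition 3.** A *state* $s=(U,\sigma,\omega,Z)$ consists of a bounded closed $U$, an assignment $\sigma$ satisfying its clauses, multipliers $\omega\in\{\frac12,\frac32\}^{V(U)}$, and a set $Z$ of allowed pairs containing all those on exceptional clauses. Put $\omega_C=\omega_i$ for a star clause at $i$, and $\omega_C=1$ otherwise. Set $t_{C,\alpha}=\eta\omega_C$ for allowed pairs outside $Z$, and $t_{C,\alpha}=0$ for the others. The point with the resulting targets is $g(s)$. □

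In this section we establish the following result.

**Theorem 2.** *Fix $\ell$ and $B$. Whp, $g(s)\in S_\ell(F)$ for all states $s$ with $|V(U)|\le B$ and $|Z|\le BL$.*

In Sections 3.1 and 3.2 the intensities are free parameters. The constructions there depend on the $\chi_C$ but not otherwise on the $\varphi_C$.

### 3.1 Local distributions

For a bounded set $T$ of active clauses let $d_T(Y)=d(Y)-|E(Y)\cap T|$, and define *$T$-closed* using $d_T$ in place of $d$. This implies closed. For bounded $A$, let $\operatorname{cl}_T(A)$ be the largest minimizer of $d_T$ among small subformulas containing $A\cup U$. By Lemma 1.1 and modularity, it is bounded and is the least $T$-closed subformula containing $A\cup U$.

Write $\operatorname{cl}=\operatorname{cl}_\emptyset$. The *level* of the monomial $x^S$ is $\rho(S)=d(\operatorname{cl}S)$. In the rest of Section 3, closed subformulas are bounded and contain $U$.

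A distribution on the assignments of $Y$ has *product form* if it is a product of nonnegative functions of single clauses and single variables of $Y$.

**Lemma 4.** *For closed $Y$ and sufficiently small $t\ge0$, there is a unique distribution $\mu_Y$ of product form that meets the targets on $Y$. It is analytic in $t$ near $0$. The probability of an assignment is divisible by the intensities of the pairs it realizes on active clauses.*

*Proof.* If $\mu,\nu$ both qualify, then $\mathbb E_\mu\log\nu=\mathbb E_\nu\log\nu$, and likewise with the roles exchanged. So their two relative entropies sum to zero, and $\mu=\nu$.

For existence, consider on extensions of $\sigma$ the weight
$$\prod_{C\in E(Y)\setminus E(U)}\Big(1+\chi_C+\sum_\alpha\lambda_{C,\alpha}y_{C,\alpha}\Big)\prod_i(1+h_ix_i).$$
Here $\lambda_{C,\alpha}$ is present for pairs on active clauses that agree with $\sigma$, and $i$ runs over one variable of $Y$ from each class.

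At $(\lambda,h)=0$, the Jacobian of $(\lambda,h)\mapsto(\mathbb Ey,\mathbb Ex_i)$ is triangular. Its diagonal is positive, because by the facts above each such pair can be realized with all other clauses odd. The inverse function theorem gives an analytic solution. Since $\mathbb Ey_{C,\alpha}$ is $\lambda_{C,\alpha}$ times a positive analytic function, $\lambda_{C,\alpha}$ is $t_{C,\alpha}$ times such a function. The other means in a class are forced by the odd inactive clauses, or by the marginal of the star clause. □

**Lemma 5.** *Let $t\ge0$ be small and isotropic outside $T$. Let $Y$ be $T$-closed and let $Y'\supseteq Y$ be closed.*

1. *The marginal of $\mu_{Y'}$ on $Y$ is $\mu_Y$.*
2. *If $S\subseteq V(Y')$ and $S\not\subseteq V(Y)$, then $\mathbb E_{\mu_{Y'}}[x^S\mid x_Y]$ is a combination of monomials on $Y$ of level less than $\rho(S)$.*

*Proof.* Every nonempty subformula of $Y'$ with no variable in $Y$ has $d_T\ge1$. Call it an *island* if $d_T=1$. By modularity, intersecting islands form an island, so maximal islands are disjoint. The construction of Lemma 4 applies to a maximal island $I$ on its own, with derivations taken inside $I$ and mean zero prescribed for its classes. It gives a distribution $\mu_I$.

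Call the variables and clauses of $Y'$ that lie neither in $Y$ nor in an island *free*. Let $\nu$ be the product of $\mu_Y$, the $\mu_I$, the uniform measure on the free variables, and one factor $\pi_C$ for each free clause.

If $C$ misses $Y$, let $\pi_C$ be (3), with $t=0$ if $C$ is inactive. Otherwise $C$ meets $Y$ in one variable $i$, and $C\notin T$. Let $u$ be its common intensity and put $\pi_C=1+\theta\chi_C$. Here $\theta=1$ if $C$ is inactive, $\theta=1-8u$ if $C$ is a star clause, and $\theta=1-8u/(1+x_i\mathbb E_{\mu_Y}x_i)$ otherwise.

Expand $\prod\pi_C$. A term is given by a set $D$ of free clauses, each with a set of *legs*. The legs are all three variables or, for $C\in T$ only, two of them. In this proof $\operatorname{legs}(D,X)$ counts only these.

For $X\supseteq Y$ containing no clause of $D$, let $X+D$ be the union of $X$, $D$ and the maximal islands that carry a leg outside $X$. Let $\operatorname{odd}(D,X)$ count the free variables outside $X$ that carry an odd number of legs. Then
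$$d_T(X+D)-d_T(X)\le\operatorname{odd}(D,X)-\operatorname{legs}(D,X).\tag{4}$$
Indeed, each clause, together with its third variable if it has two legs, contributes at most minus its number of legs. A new free variable carrying legs contributes 2, which is at most its number of legs, plus one if that number is odd. An added island contributes at most 1 and carries a leg.

We check that $\nu$ meets the targets. Integrating a term against a function on $Y$ and the islands gives zero unless $\operatorname{odd}(D,Y)=0$. By (4) this forces $D=\emptyset$. So $\nu$ is a distribution with marginals $\mu_Y$ and $\mu_I$.

If a term contributes to $\mathbb Ex_i$ for a free $i$, then the bound in (4) for $X=Y$ is at most 1, so equality holds. Then $D$ has no variable in $Y$, and the added part is an island containing $i$. This is impossible, so $\mathbb Ex_i=0$. Both conclusions persist if one factor $\pi_C$ is omitted.

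Now omit $\pi_C$ for a free active $C$, and let $S\subseteq C$ with $|S|\ge2$. Adjoin $C$, with legs $S$, to a term contributing to $\mathbb Ex^S$. The count in (4) gives an increment of at most 1, where the 1 is needed only if $|S|=2$ and $C\notin T$. As before, this would place $C$ in an island. So without $\pi_C$ the variables of $C$ are independent, and those outside $Y$ are uniform. Restoring $\pi_C$ gives the target at $C$.

Inactive clauses are odd under $\nu$, so frozen variables have the right values. All other variables outside $Y$ have target mean zero, because star clauses in $T$ lie in $Y$. Hence $\nu=\mu_{Y'}$, which proves part 1.

For part 2, let $A=\operatorname{cl}S$ and consider a term $D$ contributing to the conditional expectation. Let $D'=D\setminus E(A)$ have $s'$ legs on $V(A)\setminus V(Y)$ and $s''$ legs on $V(Y)$. Applying (4) to $D'$ with $X=Y\cup A$ and with $X=Y$ gives
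$$1\le d(A)-d(A\cap Y)-s'-s'',\qquad 0\le s'-s''.$$
The contribution depends only on the variables of $A\cap Y$ and on the $s''$ legs. Its monomials therefore have level at most $d(A\cap Y)+2s''<d(A)$. □

**Lemma 6.** *Let $W$ be $T$-closed. Suppose $C\in T\cap E(W)$ has two variables $j,l$ that lie neither in $U$ nor in another clause of $W$. Delete $C,j,l$ to obtain $W^-$. Then $W^-$ is closed and $\mu_W$ has marginal $\mu_{W^-}$. For $S\subseteq V(W)$, the function $\mathbb E[x^S\mid x_{W^-}]$ is a combination of monomials of level at most $\rho(S)$.*

*Proof.* Let $X\supsetneq W^-$ be small. If $X\subseteq W$, then $d(X)>d(W^-)$ directly. Otherwise $d_T(X)>d_T(X\cap W)\ge d_T(W^-)$, which implies the same inequality.

Let $i$ be the third variable of $C$. Multiplying $\mu_{W^-}$ by the target law of $x_C$ given $x_i$ yields $\mu_W$, by uniqueness. If $S$ meets $\{j,l\}$, the conditional expectation depends only on $(S\setminus\{j,l\})\cup\{i\}$. If $\operatorname{cl}S$ contains $C$, it contains this set. If not, we can replace its isolated variables among $j,l$ by $i$ without increasing $d$. □

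### 3.2 A formal Gram-Schmidt process

Define a functional $\mathcal E$ with values in $\mathbb R[[t]]$ as follows. For a monomial in $t$ involving the clause set $T$, its coefficient in $\mathcal Ex^S$ is its Taylor coefficient in $\mathbb E_{\mu_Y}x^S$, where $Y\supseteq S$ is any $T$-closed subformula. By Lemma 5.1 this does not depend on $Y$. The same lemma shows that if $t$ is isotropic outside $T$, then $\mathcal E$ agrees with $\mathbb E_{\mu_Y}$ on every $T$-closed $Y$.

Let $\Pi$ be a bounded set of pairs on distinct active clauses. For a closed $Y$ containing these clauses, let $\Omega_\Pi(Y)$ be the set of extensions of $\sigma$ that realize $\Pi$ and are odd on the other clauses outside $U$. It is an affine space over $\mathbb F_2$. We consider only those $\Pi$ for which it is nonempty.

Call $S,S'$ *$\Pi$-equivalent* if $x^Sx^{S'}$ is constant on $\Omega_\Pi(Y)$, where $Y$ contains both sets. By Lemma 2.1, neither notion depends on $Y$. In each equivalence class choose $S$ minimizing the level of $S\cup V(\Pi)$, and put
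$$b=x^S\prod_{(C,\alpha)\in\Pi}y_{C,\alpha},\qquad Y_b=\operatorname{cl}(S\cup V(\Pi)),\qquad\rho(b)=d(Y_b).$$

**Lemma 7.** *For closed $Y$, the functions $b$ with $Y_b\subseteq Y$ span all functions on $\bigcup_\Pi\Omega_\Pi(Y)$.*

*Proof.* A function belonging to $\Pi$ vanishes on $\Omega_{\Pi'}(Y)$ unless $\Pi\subseteq\Pi'$. So by triangularity it suffices to show the following: if $Y$ contains $\Pi$ and a set $S'$ equivalent to the chosen $S$, then $Y_b\subseteq Y$.

There is a bounded $D$ with $S\triangle S'=\operatorname{bd}D$ outside $V(\Pi)\cup V(U)$. The set $D'=D\setminus E(Y\cup Y_b)$ has its boundary in $V(Y\cup Y_b)$. If $D'\neq\emptyset$, Lemma 2.1 gives
$$|\operatorname{bd}D'\setminus V(Y)|>\operatorname{legs}(D',Y)\ge|\operatorname{bd}D'\setminus V(Y_b)|.$$
By symmetry the reverse strict inequality holds too, so $D'=\emptyset$.

Thus $S\triangle\operatorname{bd}(D\cap E(Y_b))$ is equivalent to $S$ and lies in the closed subformula $Y\cap Y_b$. By minimality, $Y\cap Y_b=Y_b$. □

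Keep only the $b$ with $\rho(b)\le d(U)+2\ell$. There are $n^{O(1)}$ of them, and all $Y_b$ are bounded. Write $t_{C,\alpha}=\tau_{C,\alpha}^2$ and $\hat b=b/\tau^\Pi$, and let
$$G_{bb'}=\mathcal E[\hat b\,\hat b'].$$
By Lemma 4, this is $\tau^{\Pi\triangle\Pi'}$ times a power series in $t$. For $\Pi=\Pi'$, its constant term is a positive multiple of the average of $x^Sx^{S'}$ over $\Omega_\Pi$. Hence $G(0)$ is diagonal. Its diagonal entries are bounded away from zero, since only boundedly many local configurations occur.

Consequently there is a unique $P_b=\hat b+\sum_{\rho(b')<\rho(b)}R_{bb'}\hat b'$, with power series coefficients, that is $\mathcal E$-orthogonal to all $\hat b'$ of smaller level. Complete $R$ with ones on the diagonal and zeros elsewhere, and put
$$H=RGR^{\mathsf T}.$$
Then $H$ is block diagonal by level and $H(0)=G(0)$. The entries of $R$ and $H$ are again $\tau^{\Pi\triangle\Pi'}$ times series in $t$.

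**Lemma 8.** *Make $\tau$ isotropic outside a bounded set $T$. Suppose a monomial of bounded degree then occurs in entry $(b,b')$ of $G$, $R$ or $H$. Let $W=\operatorname{cl}_T(Y_b\cup Y_{b'})$. Call a variable* busy *if it lies in $Y_b\cup Y_{b'}$ or in two clauses of $W$.*

1. *All clauses of the monomial lie in $W$, and its coefficient is $O(1)$.*
2. *In the case of $H$, we have $W=\operatorname{cl}_T(Y_b)=\operatorname{cl}_T(Y_{b'})$.*
3. *Each of its clauses in $T$ has at least two busy variables.*

*Proof.* For $G$, the entry is computed from $\mu_W$, and part 3 follows from Lemma 6.

For $R$ and $H$, let $W_0=\operatorname{cl}_T(Y_b)$. For small $\tau>0$, orthogonalize $\hat b$ in $L^2(\mu_{W_0})$ against the $\hat b''$ of smaller level with $Y_{b''}\subseteq W_0$. By Lemma 7, the result $P$ is orthogonal to all monomials on $W_0$ of level less than $\rho(b)$.

Suppose $\rho(b')\le\rho(b)$ and $Y_{b'}\not\subseteq W_0$. A monomial of $b'$ that lies in $W_0$ lies in the proper closed part $Y_{b'}\cap W_0$ of $Y_{b'}$, so its level is less than $\rho(b')$. To every other monomial of $b'$ we apply Lemma 5.2. Passing to Taylor series gives $\mathcal E[P\hat b']=0$.

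Hence $P=P_b$. Both $R_{bb'}$ and $H_{bb'}$ vanish unless $Y_{b'}\subseteq W_0$, and then they are computed from $\mu_{W_0}$. Only boundedly many configurations $W_0$ occur, which gives part 1. The symmetry of $H$ gives part 2.

If $C\in T\cap E(W)$ has two variables that are not busy, Lemma 6 shows that orthogonalizing in $\mu_{W^-}$ gives the same $P_b$. So the entry does not involve $C$. □

### 3.3 Norm bounds

Condition on the triples and on the $\chi_C$. The $\varphi_C$ are then independent and uniform among the even patterns. Two coordinates of $\varphi_C$ are independent random signs, and the third is their product up to a fixed sign.

We use the following form of the iterated noncommutative Khintchine inequality. Let $A=\sum\epsilon_{i_1}\cdots\epsilon_{i_q}A_{i_1\dots i_q}$, summed over $i_1<\dots<i_q$. Here $q$ is fixed, the $\epsilon_i$ are $n^{O(1)}$ independent signs, and the matrices have dimension $n^{O(1)}$. A *flattening* is the deterministic matrix obtained by appending some of the $q$ indices to the row index and the others to the column index. Then with probability $1-n^{-\omega(1)}$,
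$$\|A\|\le n^{o(1)}\max\|\text{flattening}\|.\tag{5}$$
The bound in expectation is [2, Theorems 2.1 and 2.4]. The tail bound follows from hypercontractivity of vector-valued Rademacher chaos [8, Section 3.2]. We also use Schur's test: a squared norm is at most the largest absolute row sum times the largest absolute column sum.

In entry $(b,b')$, call the clauses of $\Pi\cup\Pi'$ *inner* and all others *outer*. For outer clauses substitute
$$t_{C,\alpha}=u_C+\sum_{i\in C}\alpha_iv_{C,i}-\zeta_{C,\alpha}.$$
The intensities of a state are obtained at
$$u_C=\tfrac34\eta\omega_C,\qquad v_{C,i}=-\tfrac14\eta\omega_C\varphi_{C,i},\qquad\zeta_{C,\alpha}=\eta\omega_C\mathbf 1[(C,\alpha)\in Z].$$

The *order* of a monomial counts $u,v,\zeta$ as 1 and $\tau$ as $\frac12$. Let $Q$ be the set of clauses whose $\zeta$ occurs in it. Let $T$ consist of $Q$, the outer clauses whose $v$ occurs, and the inner clauses of $\tau$-degree at least two.

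Making $\tau$ isotropic outside $T$ does not change the coefficient of this monomial. For an inner clause of degree one, this is because parity determines which $\tau_{C,\alpha}$ occurs. So Lemma 8 applies with this $T$.

For $A\in\{G,R,H\}$, let $A[j,h]$ be the sum of the terms with $|Q|=j$ and order $j+h$, evaluated at the state.

**Lemma 9.** *For fixed $j,h$, whp the following hold for all states in Theorem 2.*

1. *The norm of $H[j,h]$ and all entries of $A[j,h]$ are at most $n^{-\varepsilon h/2+o(1)}$ in absolute value.*
2. *All entries of $A[j,h]$ are at most $n^{3h-\varepsilon j/60+o(1)}$ in absolute value.*
3. *$\|H[j,0]\|\le n^{-\varepsilon}$ for $j\ge1$.*

*Proof.* *Part 1.* Suppose $W=\operatorname{cl}_T(X)$ and $X\subseteq X'\subseteq W$. Since $d_T(W)\le d_T(X')$, we have $\operatorname{wt}(W/X')\le\Delta^{|T\setminus E(X')|}$. So by Lemma 1.3, for given $X$ and $a$,
$$\#\{(T,W): W=\operatorname{cl}_T(X),\ T\subseteq E(W),\ |T\setminus E(X)|\le a\}\le n^{o(1)}\Delta^a.\tag{6}$$

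Fix $Q$ and the factor of the monomial on $Q$. There are $n^{O(1)}$ choices, and only $O(L^j)$ are nonzero at a given state. Also fix the inner exponents, indexed by position in $\Pi$ and $\Pi'$. The inner factor then only rescales rows and columns.

What remains does not depend on $Z$. It is a sum of $O(1)$ matrices of the form in (5), so we may take a union bound over $U,\sigma,\omega$ and the fixed data.

Let $J\subseteq T\setminus Q$ be the set of outer clauses whose random signs survive after reducing squares. An outer clause of $T$ outside $Q\cup J$ has $v$-degree at least two. In a flattening of the matrix for $H$, the row index reveals $b$ and a set $J_1$, and the column index reveals $b'$ and a set $J_2$, with $J_1\cup J_2=J$. Split the flattening into $O(1)$ parts according to the sizes of all sets involved.

By Lemma 8.2, we can apply (6) with $X=Y_b\cup Q\cup J_1$ to the row sums, and with $X=Y_{b'}\cup Q\cup J_2$ to the column sums. Given $W$, only $O(1)$ choices remain. In the two exponents together, an inner clause of $T$ or a clause of $J$ is counted at most once. Any other clause of $T\setminus Q$ is counted at most twice. The total is at most $h$.

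The norm is therefore at most $n^{o(1)}L^j\eta^{j+h}\Delta^{h/2}=n^{-\varepsilon h/2+o(1)}$. For a single entry, argue in the same way with $Y_b\cup Y_{b'}$ in both sets $X$.

*Part 2.* Fix $b,b'$. Each clause of $Q$ has two busy variables by Lemma 8.3. So does each clause of $W$ outside $T$, since otherwise deleting it with two of its variables would lower $d_T$.

Order the clauses of $W$ at each variable cyclically. Let $\Gamma(C)$ be the set of clauses reached from $C$ by passing to a successor at most twice. Each $\Gamma(C)$ has at most 13 elements, and each clause lies in at most 13 of these sets. So there is $Q'\subseteq Q$ with pairwise disjoint sets $\Gamma(C)$ and $|Q'|\ge j/169$.

Choose $T\setminus Q'$ in $O(n^{3h}L^{j-|Q'|})$ ways, and let $X=Y_b\cup Y_{b'}\cup(T\setminus Q')$. Let $X'$ maximize $\operatorname{wt}(W/X')$ subject to $X\subseteq X'\subseteq W$. Since $np<1$ and $n^3p^2<1$, no clause of $W$ outside $X'$ has two variables in $X'$, and no two such clauses add at most three variables.

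Let $C\in Q'$ lie outside $X'$. It has a busy variable outside $X'$. Its successor $C_1$ there is also outside $X'$, and shares only this variable with $C$. Both $C$ and $C_1$ have another busy variable, and these two variables cannot both lie in $X'$. A successor at one of them is a third clause of $\Gamma(C)$ outside $X'$.

So if $a$ clauses of $Q'$ lie outside $X'$, then at least $3a$ clauses of $W$ do. As $d_T(W)\le d_T(X')$, we get
$$\operatorname{wt}(W/X')\le(\sqrt n\kappa^3)^a\le(Ln^{-3\varepsilon})^{|Q'|}.$$
Each term has size $O(\eta^j)$, and Lemma 1.3 gives the claim.

*Part 3.* Here $T=Q$. Select one $C\in Q$, and put $Y=\operatorname{cl}(Y_b\cup(Q\setminus\{C\}))$ and $Y'=\operatorname{cl}(Y_{b'}\cup(Q\setminus\{C\}))$. Since $d_Q(W)\le d_Q(Y)$, either $W=Y$, or $W$ is a unit extension of $Y$ in which $C$ is new. The same holds for $Y'$.

Assign the term to a first matrix if $W=Y$ or $W$ has at least two clauses outside $Y$. Given $Y$, Lemma 2.3 leaves at most $Ln^{-3\varepsilon+o(1)}$ choices for $C$. Assign the remaining terms with the same property for $Y'$ to a second matrix.

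For all other terms, $W=Y\cup\{C\}=Y'\cup\{C\}$. Here $C$ meets $Y$ in a single variable $i$ and $Y'$ in a single variable $i'$, and $i\neq i'$ by Lemma 8.3. Measure degrees among the $O(L)$ active clauses carrying a pair of $Z$. Assign the term to the first matrix if $\deg i\le\deg i'$, and otherwise to the second. Active clauses share at most one variable, so given $i$ the first case leaves at most $\min(\deg i,O(L)/\deg i)=O(\sqrt L)$ choices for $C$.

Thus the first matrix has row sums at most $n^{-3\varepsilon+o(1)}$. Its column sums are $O(1)$, because $b'$ and $Q$ determine $W$. The second matrix is treated symmetrically, and Schur's test applies. □

*Proof of Theorem 2.* By parts 1 and 2 of Lemma 9, there is $c=c(\varepsilon)>0$ such that the order-$a$ parts of $G,R,H$ have entries at most $n^{-ca+o(1)}$. By parts 1 and 3, every part of $H$ of fixed positive order has norm $o(1)$.

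Let $\tilde{\mathbb E}$ be $\mathcal E$ truncated at a large constant order $q$ and evaluated at the state. The targets are affine in $t$, so $\tilde{\mathbb E}$ meets them exactly. It satisfies the clause constraints, since $\mathcal E[y_{C,\alpha}f]$ is divisible by $t_{C,\alpha}$ for active $C$, and the other clauses are satisfied under every $\mu_Y$.

Write $\tilde{\mathbb E}[bb']=\tau^\Pi\tau^{\Pi'}\bar G_{bb'}$, where $\bar G$ is the corresponding truncation of $G$. Let $\bar R$ be $R$ truncated at order $q$. Then $\bar R\bar G\bar R^{\mathsf T}$ agrees with $H$ up to order $q-c_0$, and the remaining terms have norm at most $n^{c_1-cq+o(1)}$. The constants $c_0,c_1$ do not depend on $q$. For large $q$ we obtain
$$\bar R\bar G\bar R^{\mathsf T}=G(0)+o(1)\succ0.$$
Since $\bar R$ is unitriangular, $\bar G\succ0$.

By Lemma 7, every polynomial of degree at most $\ell$ is a combination of the $b$, up to functions whose multiples are annihilated by $\mathcal E$. Hence $\tilde{\mathbb E}$ is nonnegative on their squares. □

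## 4 Rank of random formulas with respect to nested $\mathbb V$-closures

An *integral form* is an affine function of the variables of the standard formulation with integer coefficients. On the affine space defined by the equations of $P_F$, we use the coordinates $x_i=2X_i-1$ and $y_{C,\alpha}=z_{C,\alpha}$ for allowed pairs. Integral forms then have coefficients in $\frac14\mathbb Z$.

An allowed pair is *live* in a state if its clause is active, it is not in $Z$, and its pattern agrees with $\sigma$.

Fix a number $m$ of moves and let $\gamma_j=2^{1-j}\varepsilon$. The initial state has $U=\emptyset$ and the least possible $Z$. Given constants $B_1,\dots,B_m$, *move $j$* passes from $(U,\sigma,\omega,Z)$ to a state $(U',\sigma',\omega',Z')$ that extends all four components, subject to three rules:

- $U'$ is $\gamma_j$-closed and has at most $B_j$ new variables and clauses;
- $|Z'\setminus Z|\le B_jL$;
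- on each new clause, $\sigma'$ is odd or realizes a pair that was live.

Moves only shrink the set of live pairs. By Theorem 2, whp all reachable points $g(s)$ lie in $S_\ell(F)$, and we may take $\ell$ as large as we like.

**Proposition 10.** *The constants $B_j$ can be chosen so that whp the following holds. Let $s$ be reached after $j-1<m$ moves, and let $f$ be an integral form with $f(g(s))>0$. Then there is a move to a state $s'$ such that $f(g(s''))\ge1$ for $s''=s'$ and for every state $s''$ reachable from $s'$.*

*Proof.* We choose the constants backwards. Let $B=1+\sum_{i>j}B_i$, and let $K$ be large in terms of $B$ and $\gamma_j$. The move will have $B_j=O(K/\gamma_j)$. Below, $c>0$, $\Lambda$ and implied constants depend only on $\gamma_j$.

*Step 1: reducing the form.* Choose a representative in each class of $s$. The following identities hold at $g(s)$ and at all later points.

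- The coordinates on $U$ are given by $\sigma$, and $y_{C,\alpha}=0$ for pairs outside $U$ that are not live.
- Derivations consisting of inactive clauses fix the frozen variables and give relations $x_l=\pm x_i$. Indeed these clauses are odd, and the derivations are bounded, so the relations hold in $S_\ell(F)$ for large $\ell$.
- A star clause with class $\{l,l'\}$ gives $x_{l'}=\pm x_l+2\sum_\alpha\alpha_{l'}y_{C,\alpha}$.

Using them, we write
$$f=f_0+\sum_ia_ix_i+\sum_{C,\alpha}w_{C,\alpha}y_{C,\alpha}.$$
All coefficients are in $\frac14\mathbb Z$, with $a$ supported on representatives and $w$ on live pairs.

*Step 2: removing negative pairs.* The coefficient of a live intensity $t_{C,\alpha}$ in $f(g(s))$ is $w_{C,\alpha}$ for a non-star clause. For a star clause with representative $l$ it is $2w_{C,\alpha}+2\alpha_la_l$.

Add to $Z$ the $\lceil KL\rceil$ live pairs with the most negative coefficients, or all negative ones if there are fewer. Call the resulting set $Z^\circ$ and the state $s^\circ$, and put $w=0$ on the removed pairs. Let $\mu_0$ be the largest magnitude of a remaining negative coefficient, or $0$ if there is none. Then
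$$f(g(s^\circ))\ge f(g(s))+K\mu_0/2.\tag{7}$$
Moreover $w_{C,\alpha}\ge-\mu_0$ on non-star clauses, and $w_{C,\alpha}\ge-\mu_0-|a_l|$ on star clauses.

*Step 3: the effect of fixing variables.* For $i\notin V(U)$ put
$$\xi_i=\eta\sum w_{C,\alpha},\qquad\xi_i'=\eta\sum\alpha_i\Big(w_{C,\alpha}+2\sum_{l\in C\setminus\{i\}}\alpha_la_l\Big),\qquad\psi_i=\max(|\xi_i|,|\xi_i'|).$$
The sums run over the allowed pairs outside $Z^\circ$ on active non-star clauses containing $i$.

Take the $K$ variables with largest $|a_i|$, the $K$ variables with largest $\psi_i$, and the clauses of the $K$ pairs with largest positive $w$ (all of them if there are fewer). By Lemma 2.2 they lie in a $\gamma_j$-closed $U'\supseteq U$ with $O(K)$ new variables and clauses. Obtain $Z'$ from $Z^\circ$ by adding the allowed pairs on clauses that are exceptional for $U'$.

Let $\mu_a,\mu_\psi,\mu_w$ be the largest values of $|a_i|,\psi_i,w^+_{C,\alpha}$ outside $U'$. Put $\mu=\max(\mu_0,\mu_a,\mu_\psi,\mu_w)$ and $M=\max|a_i|+\max w^+_{C,\alpha}$. For extensions $\sigma',\omega'$ to $U'$, define the *gain*
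$$\Phi=\sum_i a_i\sigma_i'+\sum_{C,\alpha}w_{C,\alpha}\mathbf 1[\sigma'_C=\alpha]+\sum_i\big(\omega_i'(\xi_i+\sigma_i'\xi_i')-\xi_i\big),$$
where the sums run over the new variables and clauses.

By (2), the same expression for a later state $s''$ equals $f(g(s''))-f(g(s^\circ))$, up to errors from two kinds of pairs. Pairs on the boundedly many clauses of $U''$ cause a total error $o(M+\mu)$. Each other pair in $Z''\setminus Z^\circ$ causes an error
$$O(\eta)\Big(|w_{C,\alpha}|+\sum_{l\in C\setminus V(U'')}|a_l|\Big)=O(\eta\mu).$$
Here we use that a star clause of $s$ outside the closed subformula $U'$ has its representative outside $U'$. Each variable or clause added after $U'$ changes the gain by $O(\mu)$. Therefore
$$f(g(s''))\ge f(g(s^\circ))+\Phi-O(B\mu)-o(M).\tag{8}$$

*Step 4: obtaining a large gain.* Let $\Phi^*$ be the largest gain over extensions that use only odd patterns and pairs live in $s^\circ$. We claim that
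$$\Phi^*\ge cM\qquad\text{and}\qquad\Phi^*\ge cK^{1/4}\max(\mu_a,\mu_\psi,\mu_w).\tag{9}$$

Prescribe parities on the new clauses, and let $\sigma'$ be a uniformly random solution. The variables are linear forms over $\mathbb F_2$ on the solution space. Any $k$ of them span at most $\Lambda k$ non-frozen variables outside $U$, because by Lemma 2.1 all these lie in the closed subformula that Lemma 2.2 provides.

The Rado-Horn theorem [14] states that a family of vectors splits into $\Lambda$ independent sets if each subfamily of rank $k$ has at most $\Lambda k$ members. So $X=\sum a_i\sigma_i'$ is a sum of $\Lambda$ Rademacher sums. Let $\|a\|$ be the Euclidean norm of $a$ on $V(U')$. By Khintchine's inequality, $\|X\|_q\le\sqrt{q\Lambda}\,\|a\|$ for $q\ge2$. The representatives are unbiased and pairwise independent, so $\mathbb EX=0$ and $\|X\|_2=\|a\|$. It follows that $\max X\ge c\|a\|$.

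Let $\Psi$ be the sum of $\psi_i$ over the new variables. With the better choice of $\omega_i'$, the $i$-th term in the last sum of $\Phi$ is $\frac12|\xi_i+\sigma_i'\xi_i'|+\sigma_i'\xi_i'$. It has mean $\psi_i/2$ and is at least $-\psi_i$. Taking all parities odd gives $\Phi^*\ge\Psi/2$ and $\Phi^*\ge c\|a\|-\Psi$. Hence, with a smaller $c$,
$$\Phi^*\ge c(\|a\|+\Psi).\tag{10}$$
This proves the parts of (9) that concern $a$ and $\psi$.

Now suppose that $k$ live pairs with $w\ge\theta$ can be realized together, with all other new clauses odd. Given these parities, they are realized with probability at least $4^{-k}$. By Hölder's inequality with $q=2k$, the conditional mean of $|X|$ is $O(\sqrt k\|a\|)$. So $\Phi^*\ge k\theta-O(\sqrt k\|a\|)-\Psi$, and (10) gives $\Phi^*\ge c\sqrt k\,\theta$.

A single live pair can always be realized, which gives $\Phi^*\ge c\max w^+$. If $\mu_w>0$, it remains to realize $c\sqrt K$ of the $K$ selected pairs together. Keep one pair on each of at least $K/3$ clauses.

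Suppose first that every variable outside $U$ lies in fewer than $\sqrt K$ of these clauses. Choose clauses greedily, each with no variable outside $U$ in the span of the earlier ones. This yields $c\sqrt K$ clauses. The three forms of a clause sum to zero, so each new pattern can be prescribed freely.

Otherwise some variable $i$ outside $U$ lies in at least $\sqrt K/2$ of the clauses with patterns that agree at $i$. No other variable lies in two of them. Fix $x_i$ and run the same greedy choice on their other variables. This proves (9).

Make the move that attains $\Phi^*$. For large $K$ and $n$, inequalities (7), (8) and (9) give
$$f(g(s''))\ge f(g(s))+4\mu.$$
If one of $\mu_0,\mu_a,\mu_w$ is nonzero, then $\mu\ge\frac14$ and we are done.

*Step 5: rounding.* Otherwise $a$ and $w$ vanish outside $U'$. So $f$ has the same positive value at all points $g(s'')$, and it suffices to show that this value is an integer.

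By Lemma 3, extend $\sigma'$ to some $x^*$ that is odd on every clause outside $U'$ that is special or carries a pair of $Z^\circ$. If $x^*$ satisfies $C$, let $z^*_C$ be the indicator vector of $x^*_C$. If not, pick two variables of $C$ outside $U'$. Put weight $1$ on the two patterns obtained by flipping one of them, and weight $-1$ on the pattern obtained by flipping both.

This gives an integer solution of the equations of $P_F$. It satisfies all identities of Step 1, vanishes on the pairs removed in Step 2, and agrees with $\sigma'$ on $U'$. So $f$ takes the value in question at an integer point. □

*Proof of Theorem 1.* Take $m=kr$. We claim that if a compact convex set $K$ contains the points of all states at most $i$ moves from $s$, and at least $i$ moves remain, then $g(s)\in\mathbb V_i(K)$.

This is trivial for $i=0$. For $i\ge1$, suppose $g(s)$ violates an integral inequality $cx\le d$. Apply Proposition 10 to $f=cx-d$ to obtain $s'$. The set $K\cap\{cx\ge d+1\}$ contains the points of all states at most $i-1$ moves from $s'$. By induction its $\mathbb V_{i-1}$-closure contains $g(s')$. Hence $cx\le d$ is not verifiable, which proves the claim.

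By Theorem 2, $S_\ell(F)$ contains all reachable points. Applying the claim $r$ times shows that $(\mathbb V_k)^r(S_\ell(F))$ contains the point of the initial state. □

## 5 Concluding remarks

On random 3-SAT, one round of designed cuts lowers the refutation exponent of sum-of-squares from $3/2$ to $7/5$. Theorem 1 shows that no fixed degree, nesting depth or number of rounds lowers it further.

The theorem has three restrictions. Its parameters are constants. Its cuts live in the standard formulation, and not in the space of all low-degree moments. Finally, designed inequalities enter the relaxation linearly and are not multiplied by squares. In particular, Example 1 gives an upper bound for the operator $\partial\mathrm N_+$, but a matching lower bound for that operator remains open.
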